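# One-to-One Event Triggering Can Outrun Continuous Communication: Optimal Convergence Rates for Resource Allocation on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how fast the sample-and-hold Laplacian algorithm for the resource allocation problem (RAP) can converge when only its triggering instants are designed. We consider one resource, strongly convex smooth costs, and a connected undirected graph with algebraic connectivity $\lambda_2$. Constants depend on the allowed overshoot and measurement error and on bounds for the degrees, weights and curvatures, but not on the network size. First, no one-to-all strategy exceeds the order $\lambda_2$ of continuous communication, and no one-to-one strategy exceeds the order $\sqrt{\lambda_2}$. Second, we construct a distributed one-to-one dynamic event-triggered (DET) strategy that attains the order $\sqrt{\lambda_2}$, with arbitrarily small overshoot and a positive minimum inter-event time. It transmits only current marginal costs. It requires synchronized clocks, exact instantaneous transmission, a graph coloring and a lower bound on $\lambda_2$ of the right order. Finally, an exactly solvable example illustrates the gap.

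**Keywords:** resource allocation problem; dynamic event-triggered; one-to-one communication; acceleration; algebraic connectivity

## 1. Introduction

In the RAP, agents divide a fixed demand so as to minimize their total cost. The standard distributed method moves the resource along each link in proportion to the difference of the marginal costs [1,2]. The demand is then met at all times. The convergence rate, however, is of order $\lambda_2$, which is about $n^{-2}$ on a ring of $n$ agents.

Event-triggered implementations replace the marginal costs by their last transmitted values. Static triggers [3,4] and dynamic triggers [5,6] have been studied extensively; see [7] for a survey. The usual design treats the measurement error as a disturbance and keeps it small enough to preserve a Lyapunov inequality. Continuous communication thus serves as the ideal to be approximated.

Guo et al. [8] studied the RAP under two architectures, which also appear in [9]. Under a *one-to-all* strategy, an agent updates all its neighbors together. Under a *one-to-one* strategy, each directed link has its own triggering sequence. They proved convergence and excluded Zeno behavior for both. Their Remark 5 suggests that the second architecture may be more efficient, but does not quantify the gain.

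The closest results known to us on acceleration by outdated information are due to Moradian and Kia [10,11]. A uniform delay improves the rate of Laplacian consensus by at most Euler's number. A mixture of current and delayed feedback improves it by at most a factor that depends on the mixing weight. Square-root acceleration is well known when the update law may be changed, through momentum [12–14], Chebyshev iteration [15] or nonreversible lifting [16]. To our knowledge, it was not known whether triggering alone can improve on continuous communication by an unbounded factor. We keep the update law, the gains and the message contents of [8] unchanged. For bounded degrees, weights and curvatures, and fixed tolerances on overshoot and measurement error, the contributions are as follows.

1. Every one-to-all strategy, even a centralized one, has rate $O(\lambda_2)$ (Theorem 1).
2. Every one-to-one strategy has rate $O(\sqrt{\lambda_2})$. If the integrated squared measurement error is at most a fixed multiple of the initial cost gap, as in the usual Lyapunov designs, time of order $1/\lambda_2$ is still needed (Theorem 2).
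3. With synchronized clocks, ideal links, a graph coloring and a known bound $\lambda_*\le\lambda_2$, a distributed one-to-one DET strategy attains a rate of order $\sqrt{\lambda_*}$ (Theorem 3).

The construction uses the classical Chebyshev recursion and Fejér kernel. Its internal variable is an integrated error, as in pulse-width modulation, and the fact that event times carry information is also known [17]. The difficulty is that an agent can transmit only a value that its marginal cost has physically reached. We overcome this by storing a measurement error and amplifying it when needed.

Section 2 states the problem. Sections 3 and 4 treat the one-to-all and one-to-one strategies. Section 5 gives an example, and Section 6 concludes.

**Notation 1.** The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. The *local data* are the numbers $\Delta,\underline a,\bar a,\mu,\ell$ in Assumptions 1 and 2. The letters $C$ and $c$ denote positive constants that depend only on the local data and may change between occurrences. Numbered constants are fixed.

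## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The graph has symmetric weights $a_{ij}$, neighbor sets $\mathcal N_i$ and weighted degrees $d_i=\sum_j a_{ij}$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and $v^\top\mathcal Lv=\frac12\sum_{i,j}a_{ij}(v_i-v_j)^2$. Throughout, $u\perp\mathbf 1$ is a unit eigenvector for $\lambda_2$.

An agent with one neighbor is a *leaf*. The other agents form the *core*, and $\mathcal L_c$ is the Laplacian of the subgraph they induce. If the graph is connected and $n\ge3$, the core is connected and contains the neighbor of every leaf.

Every nonzero eigenvalue of $\mathcal L_c$ is then at least $\lambda_2$. Indeed, extend a vector on the core by giving each leaf its neighbor's value. This preserves the quadratic form and does not decrease the distance from the constant vectors.

### 2.2. Problem Statement

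The RAP is

$$\min\ F(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^n x_i=D,\quad x_i\in\mathbb R.\tag{1}$$

**Assumption 1.** The graph is undirected and connected, and $n\ge3$. Each agent has at most $\Delta$ neighbors, and $0<\underline a\le a_{ij}\le\bar a$ on the edges.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, with $0<\mu\le f_i''\le\ell$.

This includes the quadratic costs of [8]. Put $\Lambda=2\Delta\bar a$, so that $\lambda_n\le\Lambda$ and $d_i\le\Lambda/2$. Let $\phi_i=f_i'(x_i)$ be the marginal cost. The algorithm of [8] is

$$\dot x_i=\sum_{j}a_{ij}(y_{ji}-y_{ij}),\qquad y_{ij}(t)=\phi_i(t_k^{i\to j})\ \text{ for } t\in[t_k^{i\to j},t_{k+1}^{i\to j}),\tag{2}$$

where $t_0^{i\to j}=0$ and $x(0)$ is feasible. The sum of the $x_i$ is conserved.

A *one-to-one strategy* assigns to each feasible $x(0)$ triggering sequences with no finite accumulation point. It is *one-to-all* if $t_k^{i\to j}$ does not depend on $j$. In Theorems 1 and 2, a strategy may use complete knowledge of the problem.

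The optimizer $x^*$ satisfies $\nabla F(x^*)=\phi^*\mathbf 1$. With $e_{ij}=y_{ij}-\phi_i$, define the cost gap, the total measurement error and the disagreement by

$$V=F(x)-F(x^*),\qquad E=\Big(\sum_{i,j}a_{ij}e_{ij}^2\Big)^{1/2},\qquad U=(\phi^\top\mathcal L\phi)^{1/2}.$$

For feasible $x$ and every $b\in\mathbb R$, smoothness and strong convexity give

$$V\le\tfrac\ell2\|x-x^*\|^2,\qquad\|\phi-\phi^*\mathbf 1\|^2\le2\ell V,\qquad V\le\tfrac1{2\mu}\|\phi-b\mathbf 1\|^2.\tag{3}$$

**Definition 1.** A strategy has *$(M,\eta)$-rate* $\gamma>0$ if, for every feasible $x(0)$ and all $t\ge0$,

$$\sqrt{V(t)}\le Me^{-\gamma t}\sqrt{V(0)},\qquad E(t)\le\eta e^{-\gamma t}\sqrt{V(0)}.$$

Thus $M$ limits the overshoot, and $\eta$ limits how far the held values may be from the true ones.

## 3. The One-to-All Strategy

Under a one-to-all strategy, we may write $y_{ij}=y_i$ and $e_{ij}=e_i$. Then (2) becomes $\dot x=-\mathcal L(\phi+e)$, so the error acts on the slowest mode only through the factor $\lambda_2$.

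**Theorem 1.** *Under Assumptions 1 and 2, every $(M,\eta)$-rate of a one-to-all strategy satisfies*

$$\gamma\le\Big(\ell M+\eta\sqrt{\ell/(2\underline a)}\Big)\lambda_2.$$

*The same bound, with $\eta=0$, holds for continuous communication.*

**Proof.** Take $x(0)=x^*+u$, so that $V(0)\le\ell/2$. We have $u^\top\dot x=-\lambda_2u^\top(\phi-\phi^*\mathbf 1+e)$ and $\|e\|\le E/\sqrt{\underline a}$. Since $x(t)\to x^*$, (3) gives

$$1\le\int_0^\infty|u^\top\dot x|\,dt\le\frac{\lambda_2}{\gamma}\Big(\sqrt{2\ell}\,M+\frac{\eta}{\sqrt{\underline a}}\Big)\sqrt{\frac\ell2}.\qquad\square$$

**Remark 1.** A weaker limit holds without any condition on $E$. Each $y_i$ is a past marginal cost, so $|y_i-\phi^*|\le\ell M$ along the trajectory above. Halving $\|x-x^*\|$ therefore takes time at least $1/(2\ell M\sqrt n\,\lambda_2)$. On a ring this is of order $n^{3/2}$, whereas Theorem 3 gives time of order $n$.

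## 4. The One-to-One DET Strategy

### 4.1. The Speed Limit

For every vector $v$, Equation (2) and the Cauchy–Schwarz inequality give

$$|v^\top\dot x+v^\top\mathcal L\phi|=\Big|\sum_{i,j}a_{ij}(v_i-v_j)e_{ij}\Big|\le\sqrt{2\,v^\top\mathcal Lv}\;E.\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every one-to-one strategy.*

*(i) Every $(M,\eta)$-rate satisfies $\gamma\le\ell M\lambda_2+\eta\sqrt{\ell\lambda_2}$.*

*(ii) Let $x(0)=x^*+\vartheta u$ with $\vartheta>0$, and suppose that $\int_0^\infty E^2dt\le BV(0)$. Then $\|x(t)-x^*\|\le\vartheta/2$ requires $t\ge1/(16(1+B)\ell\lambda_2)$.*

**Proof.** (i) By (4), $|u^\top\dot x|\le\lambda_2\|\phi-\phi^*\mathbf 1\|+\sqrt{2\lambda_2}\,E$. Integrate as in Theorem 1.

(ii) Taking $v=\phi$ in (4) gives $\dot V\le-U^2+\sqrt2\,UE\le-U^2/2+E^2$. Hence $\int_0^\infty U^2dt\le2(1+B)V(0)$. Taking $v=u$ gives $|u^\top\dot x|\le\sqrt{\lambda_2}\,(U+\sqrt2E)$. Therefore

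$$\frac{\vartheta^2}4\le\lambda_2t\int_0^\infty(2U^2+4E^2)\,dt'\le8(1+B)\lambda_2t\,V(0)\le4(1+B)\ell\lambda_2t\,\vartheta^2.\qquad\square$$

**Remark 2.** Part (ii) applies to the trigger in Theorem 2 of [8] when, in that paper's notation, $\max c_{ij}<1/4$ and $\tilde\mu_{ij}\le2$. Its Lyapunov inequality bounds $\int U^2$ by a multiple of $V(0)+\sum a_{ij}\tilde\Gamma_{ij}(0)$. Its Equations (5a) and (6) then bound $\int E^2$ in the same way. For large $\vartheta$, this gives a constant $B$ that depends only on the trigger parameters.

### 4.2. The Triggering Rule

We first construct a rule that gives each held value a prescribed average over a *frame* $[0,T)$. Color the core with the colors $1,\dots,\Delta+1$ so that neighbors differ. An agent of color $l$ has the *slot* $[l\theta,(l+1)\theta)$, where $\theta\ge1$. Leaves do not transmit during a frame. Put

$$\Theta=(\Delta+2)\theta,\qquad\chi=8\Lambda/\underline a\ge16,\qquad\varepsilon_i=\max_{j\in\mathcal N_i}|e_{ij}|.$$

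Each core agent is given *targets* $w_{ij}$, $j\in\mathcal N_i$, and a *scale* $s_i\ge0$. Its internal dynamic variables and triggering levels are

$$\dot\Gamma_{ij}=w_{ij}-y_{ij},\qquad\Gamma_{ij}(0)=0,\qquad g_{ij}(t)=w_{ij}+\frac{\Gamma_{ij}(t)}{T-t}.\tag{5}$$

If the last transmission from $i$ to $j$ occurs when $\phi_i(t)=g_{ij}(t)$, then $\Gamma_{ij}(T)=0$. Algorithm 1 makes sure that this crossing takes place.

**Algorithm 1.** One frame of a core agent $i$.

1. *Store.* At time $0$, choose a neighbor $j$ with the largest $|e_{ij}|$. Transmit to all the other neighbors.
2. *Start.* At the beginning of the slot, compute
$$b=\frac1{d_i}\sum_ja_{ij}y_{ji},\qquad\sigma=\max\Big\{|\phi_i-b|,\ \max_j|y_{ij}-b|\Big\}.$$
If $\sigma=0$, set $A_i=0$ and stop. If $|\phi_i-b|<\sigma/(2\chi)$, choose $j$ with $|y_{ij}-b|=\sigma$, transmit to all the other neighbors, and wait until $|\phi_i-b|=\sigma/\chi$.
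3. *Amplify.* Transmit to all neighbors and set $A_i=|\phi_i-b|$. While $A_i<\chi(\sigma+s_i)$, wait until $\varepsilon_i=3A_i$, transmit to all neighbors, and double $A_i$.
4. *Sweep.* Suppose that $\phi_i=b-A_i$; the case $\phi_i=b+A_i$ is the mirror image. Choose distinct neighbors $j_1,j_2$ with $g_{ij_1}\le g_{ij_2}$. Transmit to $j_1$ when $\phi_i=b-A_i/2$. For every neighbor $j$, make the final transmission to $j$ at the first time that $\phi_i=g_{ij}$.

**Lemma 1.** *There is a constant $C_1$ with the following property. Let $\kappa\ge2$, $\theta=C_1\ln\kappa$ and $T\ge3\chi\Theta$. Suppose that no neighbor of $i$ transmits during its slot, and that*

$$\max_j|w_{ij}-\phi_i(0)|\le s_i\le\kappa\,\varepsilon_i(0^-).\tag{6}$$

*Then Algorithm 1 ends within the slot. With $A_i$ denoting its final value, the following hold.*

*(a) The average of $y_{ij}$ over the frame is $w_{ij}$.*

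*(b) We have $A_i\le2\chi(\sigma+s_i)$, $|y_{ij}-b|\le A_i$ on $[0,T)$, and $|y_{ij}(T^-)-w_{ij}|\le3\Theta A_i/T$.*

*(c) We have $s_i+\max_j|y_{ij}(T^-)-w_{ij}|\le CT\varepsilon_i(T^-)$.*

*(d) Consecutive transmissions on a link are at least $c$ apart.*

Part (c) says that enough error is left to start the next frame.

**Proof.** During the slot,

$$\dot x_i=\sum_ja_{ij}(b-y_{ij}),\qquad\dot\phi_i=f_i''(x_i)\,\dot x_i.\tag{7}$$

The agent has at least two neighbors. After Step 1, its held values therefore include $\phi_i(0)$ and a value at distance $\varepsilon_i(0^-)$ from it. Both are within $\sigma$ of $b$, so (6) gives

$$s_i\le2\kappa\sigma,\qquad|w_{ij}-b|\le\sigma+s_i.\tag{8}$$

If $\sigma=0$, then $s_i=0$ and $y_{ij}\equiv w_{ij}=b$, and all claims hold. Assume now that $\sigma>0$.

During the wait in Step 2, $\dot x_i$ is constant and

$$d_i\sigma\ge|\dot x_i|\ge\underline a\sigma-d_i\sigma/(2\chi)\ge\underline a\sigma/2.$$

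The marginal cost travels between $\sigma/(2\chi)$ and $3\sigma/(2\chi)$, so the wait lasts between $c$ and $C$.

Step 3 starts with $\sigma/(2\chi)\le A_i\le\sigma$. In each loop, (7) moves $\phi_i$ from $b\pm A_i$ to $b\mp2A_i$, in a time between $3/(\ell d_i)$ and $3/(\mu d_i)$. The final value satisfies

$$\chi(\sigma+s_i)\le A_i\le2\chi(\sigma+s_i).\tag{9}$$

By (8), there are at most $\log_2(4\chi^2(1+2\kappa))$ loops.

Write $A$ for the final $A_i$. Up to the start of Step 4, all held values lie in $[b-A,b+A]$. As long as this remains true and $t\le\Theta$, we have $|\Gamma_{ij}|\le2A\Theta$. Hence

$$|g_{ij}-w_{ij}|\le3\Theta A/T\le A/\chi,\qquad|g_{ij}-b|\le2A/\chi\le A/8.\tag{10}$$

The values sent in Step 4 therefore also lie in $[b-A,b+A]$, and (10) persists.

A link that awaits its final transmission holds a value of at most $b-A/2$. A finished link holds a value of at most $b+2A/\chi$. While some link is waiting, it follows that

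$$d_iA\ge\dot x_i\ge\underline aA/2-2d_iA/\chi\ge\underline aA/4.$$

Thus $\phi_i$ rises from $b-A$ and meets every $g_{ij}$ within time $8/(\mu\underline a)$. For large enough $C_1$, the three steps fit in the slot. This proves (a) and (b). The rises from $b-A$ to $b-A/2$ and from there to $b-A/8$ each take time at least $c$, which completes the proof of (d).

For (c), let $Z=(T-t)(g_{ij_2}-g_{ij_1})$. By (5), $\dot Z=y_{ij_1}-y_{ij_2}$. At the start of Step 4, $Z\ge0$ and $\dot Z=0$. After the extra transmission to $j_1$, we have $\dot Z=A/2$ until one of the two links finishes, which takes time at least $c$.

At that instant $Z\ge cA$. So $j_1$ finishes first, at a value at least $cA/T$ below $g_{ij_2}$. Until $j_2$ finishes, $\dot g_{ij_2}=(g_{ij_2}-y_{ij_2})/(T-t)>0$. The two final values thus differ by at least $cA/T$. Whatever the value of $\phi_i(T)$, we get $\varepsilon_i(T^-)\ge cA/(2T)$. By (9) and (10), the left side of (c) is at most $2A/\chi$. $\square$

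Next we bound the combined effect of all agents. Fix reference values $p_i$ on the core, and suppose that each leaf attached to $i$ holds the value $p_i$. Put $r=-\mathcal L_cp$ and, for core agents,

$$Y_i=\max\Big\{|\phi_i(0)-p_i|,\ \max_j|y_{ij}(0^-)-p_i|\Big\},\qquad Y_i^*=\sup_{0\le t<T}\max_j|y_{ij}(t)-p_i|.$$

**Lemma 2.** *There is a constant $C_2$ with the following property. Let $\kappa\ge2$, $\theta=C_1\ln\kappa$ and $T\ge C_2(\ln\kappa)^{\Delta+2}$, and let every core agent satisfy (6). Then Lemma 1 applies to all of them. With $W=\|Y\|+\|s\|+\|r\|$,*

$$\|Y^*\|\le TW,\qquad\Big\|\big(\max_j|y_{ij}(T^-)-w_{ij}|\big)_i\Big\|\le\tfrac12W.$$

**Proof.** For large $C_2$ we have $T\ge3\chi\Theta$. Neighbors have different slots, so Lemma 1 applies to the colors in turn. Define

$$J_i=|r_i|+Y_i+\sum_jY_j+{\sum_j}'\,Y_j^*.$$

Both sums run over the core neighbors of $i$, the second only over those of smaller color.

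Before the slot of $i$, (2) gives $|\dot x_i|\le CJ_i$. At the start of the slot we therefore have $|\phi_i-p_i|\le C\Theta J_i$ and $|b-p_i|\le CJ_i$. Hence $\sigma\le C\Theta J_i$, and Lemma 1(b) gives

$$A_i+Y_i^*\le C\Theta(J_i+s_i).$$

Let $B_l$ be the norm of $(A_i+Y_i^*)_i$ restricted to the colors at most $l$, with $B_0=0$. Since the degrees are bounded, $B_l\le B_{l-1}+C\Theta(W+B_{l-1})$. Thus $\|A\|$ and $\|Y^*\|$ are at most $(C\Theta)^{\Delta+1}W$. By Lemma 1(b), the second norm in the statement is at most $3\Theta\|A\|/T$. Both claims follow for large $C_2$. $\square$

### 4.3. The Distributed Algorithm

Let $0<\lambda_*\le\lambda_2$ be known to the agents, and let $\rho>0$ be small. Set

$$N=\big\lceil2\sqrt{\Lambda/\lambda_*}\,\big\rceil,\qquad T=\ln^{\Delta+3}(1/\rho),\qquad\kappa=C_3T/\rho,\qquad\theta=C_1\ln\kappa,$$

where $C_3\ge2$ is fixed in the proof of Theorem 3. For all $\rho$ below a constant, we have $T\ge1$ and $T\ge C_2(\ln\kappa)^{\Delta+2}$.

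For $\lambda\in[0,2\Lambda]$, write $1-\lambda/\Lambda=\cos\omega$ with $\omega\in[0,\pi]$. Then $\cos k\omega$ is a polynomial of degree $k$ in $\lambda$. Define

$$K(\lambda)=\sum_{|k|<N}\frac{N-|k|}{N^2}\cos k\omega=\frac{\sin^2(N\omega/2)}{N^2\sin^2(\omega/2)},\qquad q(\lambda)=K(\lambda)+\frac{\rho\,(1-K(\lambda))^2}{NT\lambda}.$$

**Lemma 3.** *We have $q=\sum_{k=0}^{2N-1}q_k\cos k\omega$, with $\sum_kq_k=1$ and $|q_k|\le CN$. For $\lambda\in[\lambda_*,\Lambda]$ and $k\ge1$,*

$$|\cos k\omega-\cos(k-1)\omega|+\lambda\Big|\sum_{l=0}^{k-1}\cos l\omega\Big|+N\lambda K\le C\sqrt\lambda,\tag{11}$$

$$\tfrac14\le(1-K)^2\le1,\qquad\sqrt\lambda\,|q-1|\le\sqrt\lambda+C\rho.\tag{12}$$

**Proof.** Since $K(0)=1$, $q$ is a polynomial of degree less than $2N$ with $q(0)=1$. We have $0\le K\le1$. The inequality $1-\cos k\omega\le k^2(1-\cos\omega)$ gives $1-K\le N^2\lambda/\Lambda$. Thus $|q|\le CN$ on $[0,2\Lambda]$, which bounds its cosine coefficients.

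Next, $\lambda=2\Lambda\sin^2(\omega/2)$. The first term of (11) is at most $2\sin(\omega/2)$. The absolute value of the cosine sum is at most $1/\sin(\omega/2)$, and so is $NK\le N\sqrt K$. This proves (11). For $\lambda\ge\lambda_*$, we have $N\sqrt\lambda\ge2\sqrt\Lambda$ and $K\le2\Lambda/(N^2\lambda)\le\frac12$. These give (12). $\square$

The strategy runs in phases. In each phase, the agents record their marginal costs $p_i$, and the core agents compute

$$\xi^{-1}=\xi^0=0,\qquad\xi^1=-\tfrac1\Lambda\mathcal L_cp,\qquad\xi^{k+1}=2\xi^k-\xi^{k-1}-\tfrac2\Lambda\mathcal L_c(p+\xi^k)\tag{13}$$

for $1\le k\le3N-2$. Set $\xi^k=0$ for $k\ge3N$, and $z=\sum_{k<2N}q_k\xi^k$. Here $p$ is restricted to the core whenever $\mathcal L_c$ acts on it.

Recursion (13) is the Chebyshev recursion. For $0\le k<3N$, the vector $p+\xi^k$ is obtained by multiplying each eigencomponent of $p$ by $\cos k\omega$. Consequently, $p+z=q(\mathcal L_c)p$.

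Let $m(v,v')$ be the median of $v$, $v'$ and $0$. It is symmetric in $v$ and $v'$, and

$$|m(v,v')|\le|v|,\qquad|v-m(v,v')|\le\min\{|v|,|v-v'|\}.\tag{14}$$

In frame $k$, the target of a core agent $i$ toward a core neighbor $j$ is

$$w_{ij}^k=\begin{cases}p_i+\xi_i^k-m(\xi_i^{k-1},\xi_j^{k-1}),&0\le k<3N,\\ p_i+z_i-m(z_i,z_j),&3N\le k<4N.\end{cases}\tag{15}$$

Toward a leaf it is $w_{ij}^k=p_i$. Both ends of an edge subtract the same median, which leaves the flow unchanged and keeps the errors small. The median depends on the edge, so this step needs the one-to-one architecture.

Let $h_i$ be the maximum of $|z_i-m(z_i,z_j)|$ over the core neighbors $j$, or $0$ if there are none. Let $\alpha_k=0$ for $k<2N$, and $\alpha_k=\min\{1,2^{k-3N}\}$ otherwise. With $\phi_i^k$ the marginal cost at the start of frame $k$, the scale is

$$s_i^k=|\phi_i^k-p_i|+\max_j|w_{ij}^k-p_i|+\rho\Big(|\xi_i^k|+|\xi_i^{k-1}|+\frac1N\sum_{l=0}^k|\xi_i^l|\Big)+\alpha_kh_i.\tag{16}$$

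**Algorithm 2.** One phase of the one-to-one DET strategy, repeated indefinitely.

1. *Smoothing.* At the times $0,\rho,2\rho,\dots,\lceil\rho^{-4}\rceil\rho$ of the phase, every agent transmits to all its neighbors. Let $p$ be the last transmitted vector.
2. *Leaves.* Wait for time $2/(\mu\underline a)$. During the wait, a leaf $j$ attached to $i$, with $p_j\ne p_i$, transmits once, when $\phi_j=p_i$.
3. *Frames.* For $k=0,\dots,4N-1$, the core agents run Algorithm 1 with the targets (15) and the scales (16).

The first $2N$ frames compute $z$. The next $N$ frames build up the stored errors, and the last $N$ frames move the resource.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\eta\le1$. There are positive numbers $\rho,c_\eta,\tau_\eta$, depending only on $\eta$ and the local data, such that the following hold for every $0<\lambda_*\le\lambda_2$.*

*Algorithm 2 has the $(1+\eta,\eta)$-rate $c_\eta\sqrt{\lambda_*}$, and consecutive transmissions on each directed link are at least $\tau_\eta$ apart. Each agent uses only its own marginal cost, the values it receives, a common clock, its color, its edge weights, which neighbors are leaves, and the parameters above.*

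**Proof.** Consider one phase. Let $V_0$ and $V_2$ be the cost gaps at its start and end. Let $\bar x$, $V_1$ and $U_1$ be the state, cost gap and disagreement at the end of Step 1. We decrease $\rho$ finitely many times below.

**(i) Steps 1 and 2.** Let $\rho\le1/(\ell\Lambda)$. For $0\le t\le\rho$, smoothness gives $F(x-t\mathcal L\phi)\le F(x)-tU^2/2$.

One sampling period multiplies $\mathcal L^{1/2}\phi$ by $I-\rho\mathcal L^{1/2}H\mathcal L^{1/2}$, where $H$ is diagonal with entries in $[\mu,\ell]$. This matrix has norm at most one, so $U$ does not increase between sampling instants. Therefore

$$V_1+\tfrac12\rho^{-3}U_1^2\le V_0.\tag{17}$$

Throughout Step 1, $V\le V_0$ and $E\le C\rho\sqrt{V_0}$.

In Step 2, a leaf $j$ has $\dot x_j=a_{ij}(p_i-p_j)$ until it transmits. If $p_j\neq p_i$, it reaches $\phi_j=p_i$ after a time between $1/(\ell\bar a)$ and $1/(\mu\underline a)$. So every leaf holds its neighbor's reference value during Step 3. In Step 2, the flow on each edge is at most $a_{ij}|p_i-p_j|$, and hence $\|x-\bar x\|+E\le CU_1$.

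**(ii) Every frame satisfies (6) and is locally computable.** Let $x^k$ and $\varepsilon^k$ denote the values just before frame $k$. We argue by induction on $k$.

If frame $k$ satisfies (6), Lemma 1(a) shows that the leaves have no net displacement over it. On the core,

$$x^{k+1}-x^k=\begin{cases}-T\mathcal L_c(p+\xi^k),&k<3N,\\-T\mathcal L_c(p+z),&k\ge3N.\end{cases}\tag{18}$$

A core neighbor $j$ of $i$ obtains $w_{ij}^k$ by averaging the values it has received. For $k<3N$, it recovers $\xi_i^k$ from (15), because it already knows $p_i$ and the median. Thus (13) is computed locally. Both ends of a core edge know $z_i$ and $z_j$ before frame $2N$, where they are first needed.

The first inequality of (6) is immediate from (16). In frame $0$ we have $s_i^0=|\phi_i^0-p_i|=\varepsilon_i^0$, so the second holds too. Suppose that frame $k-1$ satisfies (6), and put $Q=T\varepsilon_i^k$. By Lemma 1(c), at the end of that frame,

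$$s_i^{k-1}+\max_j|y_{ij}-w_{ij}^{k-1}|\le CQ.$$

It follows that

$$|\phi_i^k-p_i|\le\varepsilon_i^k+|y_{ij}-w_{ij}^{k-1}|+|w_{ij}^{k-1}-p_i|\le CQ.$$

Also $|\phi_i^{k-1}-p_i|\le s_i^{k-1}$, so $|x_i^k-x_i^{k-1}|\le CQ$. For $k<3N$, (18) then gives $|(\mathcal L_c(p+\xi^{k-1}))_i|\le CQ$. Since $|\xi_i^{k-1}|+|\xi_i^{k-2}|\le s_i^{k-1}/\rho$, recursion (13) yields $|\xi_i^k|\le CQ/\rho$. This is trivially true for $k\ge3N$.

The first term of (16) has been bounded. The others are bounded as follows.

- For $k<3N$, the second term is at most $|\xi_i^k|+|\xi_i^{k-1}|$ by (14). For $k\ge3N$, it equals $h_i\le2s_i^{k-1}$, because $\alpha_{k-1}\ge\frac12$.
- The third term is at most $2\rho|\xi_i^k|+s_i^{k-1}$.
- For $k\ne2N$, the fourth term is at most $2\alpha_{k-1}h_i\le2s_i^{k-1}$. For $k=2N$, (14) and Lemma 3 give
$$\alpha_kh_i\le2^{-N}|z_i|\le CN^22^{-N}\cdot\frac1N\sum_{l<2N}|\xi_i^l|\le Cs_i^{k-1}/\rho.$$

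Hence $s_i^k\le C_3T\varepsilon_i^k/\rho$, with $C_3\ge2$ depending only on the local data. This fixes $C_3$ and closes the induction.

**(iii) Size of the transients.** Let $\bar p$ be the mean of $p$ on the core. Let $\tilde p=p-\bar p\mathbf 1$ on the core, and put

$$\beta=\|\tilde p\|,\qquad\delta=TU_1+\rho\beta.$$

Vectors on the core are extended by zero to the leaves. Note that $p^\top\mathcal L_cp\le U_1^2$, and that $\tilde p$ has eigencomponents only in $[\lambda_*,\Lambda]$.

Sum (18), and use (11), part (i) and the identity $NT\lambda q=NT\lambda K+\rho(1-K)^2$. For $0\le k\le4N$, this gives

$$x^k=\bar x-\frac{\max\{k-3N,0\}}N\,\rho\,(I-K(\mathcal L_c))^2\tilde p+\nu^k,\qquad\|\nu^k\|\le CTU_1.\tag{19}$$

In particular, $\|\phi^k-p\|\le C\delta$. For $k<3N$, the spectral description of $\xi^k$ and Lemma 3 also give

$$\|\xi^k\|\le2\beta,\qquad\|\xi^k-\xi^{k-1}\|+\|\mathcal L_c^{1/2}\xi^k\|\le CU_1,\qquad\|\mathcal L_c^{1/2}z\|\le U_1+C\rho\beta.$$

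By (14), for $k<3N$ and core neighbors $j$,

$$|w_{ij}^k-p_i|\le|\xi_i^k-\xi_i^{k-1}|+|\xi_i^{k-1}-\xi_j^{k-1}|,\qquad|z_i-m(z_i,z_j)|\le|z_i-z_j|.$$

Therefore the vectors $h$, $(\max_j|w_{ij}^k-p_i|)_i$ and $s^k$ have norm at most $C\delta$ in every frame. So does $r=-\mathcal L_cp$.

Let $Y^k$ be the vector $Y$ of Lemma 2 for frame $k$. Then $\|Y^0\|\le C\delta$, and Lemma 2 with the triangle inequality gives

$$\|Y^{k+1}\|\le\tfrac12\|Y^k\|+C\delta.$$

Hence $\|Y^k\|\le C\delta$ for all $k$, regardless of the number of frames. Within each frame, Lemma 2 now gives $\|Y^*\|\le CT\delta$, and so $\|\dot x\|\le CT\delta$. Together with (19), we obtain $\|x-\bar x\|\le CT^2\delta$. Moreover, $E\le C(\|Y^*\|+\|\phi-p\|+U_1)$, where the last term covers the leaves.

By (3), $\beta\le\sqrt{2\ell V_0}$. By (17), $\delta\le C\rho\sqrt{V_0}$ once $T\sqrt\rho\le1$. Smoothness and (3) give $\sqrt V\le\sqrt{V_1}+\sqrt{\ell/2}\,\|x-\bar x\|$. Combining these with part (i), we have throughout the phase

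$$\sqrt V\le(1+C\rho T^2)\sqrt{V_0},\qquad E\le C\rho T^2\sqrt{V_0}.\tag{20}$$

**(iv) Progress in one phase.** Let $p^\circ=p-\bar p\mathbf 1\in\mathbb R^n$. Comparing each leaf with its neighbor gives $\|p^\circ\|\le C(\beta+U_1)$. Since the entries of $x^{4N}-\bar x$ sum to zero,

$$V_2\le V_1+(p^\circ)^\top(x^{4N}-\bar x)+\tfrac\ell2\|x^{4N}-\bar x\|^2.$$

Insert (19) and use (12). For $\ell\rho\le1/16$, Young's inequality gives

$$\begin{aligned}V_2&\le V_1-\tfrac14\rho\beta^2+C(\beta+U_1)TU_1+\ell\rho^2\beta^2+CT^2U_1^2\\&\le V_1-\tfrac18\rho\beta^2+CT^2\rho^{-1}U_1^2.\end{aligned}$$

By (3), $V_1\le C(\beta^2+U_1^2)$. Since $T^2\rho^2\to0$ as $\rho\to0$, there is a constant $c_0>0$ such that, for small $\rho$,

$$V_2\le(1-c_0\rho)V_1+CT^2\rho^{-1}U_1^2\le(1-c_0\rho)\big(V_1+\tfrac12\rho^{-3}U_1^2\big)\le(1-c_0\rho)V_0.\tag{21}$$

**(v) Rate and inter-event times.** All phases have the same length $\Pi\le C(\rho^{-3}+T/\sqrt{\lambda_*})$. Define $\gamma$ by $e^{-2\gamma\Pi}=1-c_0\rho$. Then

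$$\gamma\ge\frac{c\rho}{\rho^{-3}+T/\sqrt{\lambda_*}}.\tag{22}$$

By (21), the phase containing time $t$ has $\sqrt{V_0}\le(1-c_0\rho)^{-1/2}e^{-\gamma t}\sqrt{V(0)}$. Since $\rho T^2\to0$, we can fix $\rho$ so that (20) gives Definition 1 with $M=1+\eta$. As $\lambda_*\le\Lambda$, (22) gives $\gamma\ge c_\eta\sqrt{\lambda_*}$.

Finally, transmissions on a link are $\rho$ apart in Step 1. All other gaps are at least $c$, by part (i), Lemma 1(d) and the silent interval $[\Theta,T)$ that ends each frame. Thus $\tau_\eta=\min\{\rho,c\}$ works, and Zeno behavior is excluded. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, fix $0<\eta\le1$ and $M\ge1+\eta$. Up to factors depending only on $M$, $\eta$ and the local data, the best $(M,\eta)$-rate is $\lambda_2$ for one-to-all strategies and $\sqrt{\lambda_2}$ for one-to-one strategies.*

**Proof.** The upper bounds are Theorems 1 and 2(i), since $\lambda_2\le\Lambda$. Theorem 3 with $\lambda_*=\lambda_2$ attains the second order. For the first, use periodic broadcasts with a small period $\rho$. By (3), $U^2\ge2\mu\lambda_2V$. By part (i) above, each period multiplies $V$ by at most $1-\rho\mu\lambda_2$. Within a period, $V$ does not exceed its starting value $V_s$, and $E\le C\rho\sqrt{V_s}$. $\square$

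**Remark 3.** One may always take $\lambda_*=\underline a/n^2$. Indeed, two entries of $u$ differ by at least $1/\sqrt n$, and they are joined by a path with fewer than $n$ edges. The cost gap is then reduced by a factor $\epsilon\le\frac12$ in time $O(n\ln(1/\epsilon))$, with the same order of transmissions per link.

**Remark 4.** The dependence on $\eta$ in Theorem 2(i) is nearly sharp. The proof allows $\rho=c\eta/\ln^{2\Delta+6}(e/\eta)$. If $\lambda_*=\lambda_2\le\rho^6$, then (22) gives $\gamma\ge c\eta\sqrt{\lambda_2}/\ln^{3\Delta+9}(e/\eta)$.

**Remark 5.** Theorem 3 concerns the order of the rate. Its constant is very small and deteriorates quickly with $\Delta$, so we do not claim that Algorithm 2 is competitive on small networks. Model (2) has exact, instantaneous transmissions, and we have not proved robustness to noise, delay or clock drift.

## 5. Numerical Example

The following example can be solved by hand. It uses a special schedule in place of Algorithm 2 and shows the same transport mechanism with small constants.

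Take a path with an even number $n\ge4$ of agents, unit weights, $f_i(x_i)=x_i^2/2$ and $D=0$. Let $x_i(0)=1$ for $i\le n/2$, and $x_i(0)=-1$ otherwise. Then $x^*=0$. We require all states to remain in $[-1,1]$.

**Case 1. One-to-all.** Let $\Psi=\sum_i\big(i-\frac{n+1}2\big)x_i$. Then $\Psi(0)=-n^2/4$ and $\dot\Psi=y_1-y_n\le2$. If all $|x_i|\le\frac12$, then $|\Psi|\le n^2/8$. So halving the largest error takes time at least $n^2/16$, under any one-to-all schedule and under continuous communication.

**Case 2. One-to-one.** The two middle agents reach $0$ at time $\frac12$. At that instant, agent $n/2$ transmits to both neighbors, and agent $n/2+1$ transmits only to its right neighbor. Each now has inflow $1$ and outflow $1$, and stays at $0$.

Every other interior agent, on reaching $0$, transmits only to its neighbor farther from the middle. One more agent on each side reaches $0$ per unit time, while the held values keep a unit flow running through the settled agents. At time $(n-1)/2$ all states are $0$, and a final broadcast stops the flow. The cost never increases, and only $n-1$ messages are sent between the first and last broadcasts.

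**Table 1.** Convergence times on the path.

| $n$ | One-to-all: lower bound for halving the error | One-to-one: time to the exact optimum |
|---|---|---|
| 20 | 25 | 9.5 |
| 100 | 625 | 49.5 |
| 1000 | 62,500 | 499.5 |

## 6. Conclusions

For one resource, bounded local data and fixed tolerances, the best convergence rate of the sample-and-hold Laplacian algorithm has order $\lambda_2$ under one-to-all triggering and order $\sqrt{\lambda_2}$ under one-to-one triggering. With synchronized clocks, ideal links, a coloring and an estimate of $\lambda_2$, the second order is attained by a distributed DET strategy. The gain comes from held values that sustain a flow between agents whose marginal costs are nearly equal. Practical constants, robustness to noise and delay, unbounded degrees and several resources remain open.
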